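# Rigidity of Exact Penalty Representation in Set-valued Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which problems with $m\ge2$ objectives have an exact penalty representation at every value of a perturbation parameter in a $k$-dimensional cube. The upper images are assumed to be bounded below and Hausdorff continuous in the parameter, and the coupling function to be differentiable at the origin. We first show that one multiplier per parameter can serve the whole front only if all the fronts are translates of one another. We then allow $N$ multipliers per parameter and study the least $N$ attainable by arbitrarily small perturbations of the problem. For semialgebraic problems with convex upper images it equals $1+\max_I\lceil s_I/|I|\rceil$, where $s_I$ is the dimension, modulo translations, of the family of fronts of the objectives in $I$. Finally, we prove that the problems represented by $N$ multipliers are dense if $N\ge k+1$ and nowhere dense otherwise. Among problems with convex upper images the threshold is $1+\lceil k/2\rceil$.

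**Keywords** Set-valued vector optimization; augmented Lagrangian; abstract subdifferential; exact penalty representation; covering dimension.

**2000 MR Subject Classification** 90C29; 90C31; 90C46

## 1 Introduction

A multiplier supports an exact penalty representation when one minimization of the augmented Lagrangian recovers the optimal value. Rockafellar and Wets ([16], Theorem 11.61) characterized such multipliers for scalar problems, and Burachik, Iusem and Melo [1] treated general coupling functions. Huang and Yang [11] carried the theory to vector optimization, and Huy and Kim [13] to set-valued data. Chai, Liu and Wang [2] admitted vector-valued couplings and expressed strong duality and exactness through an abstract subdifferential of the perturbation map. Other work attaches a penalty or a multiplier to one efficient point [6, 10], or shows that vectors can replace operators as dual variables in convex strong duality [9].

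In [2], strong duality may use a different multiplier at each point of the front, whereas an exact penalty representation uses one multiplier for all of them. The criteria given there concern one fixed parameter, and they leave open which problems are exact at every parameter. With one objective this is a mild requirement. The quadratic coupling is exact everywhere if the value function is smooth on a compact cube of parameters, and smooth functions are dense among continuous ones. Does this remain true with several objectives? If not, how many multipliers restore it, and does a vector-valued coupling reduce their number? We have not found these questions in the literature.

We study them for upper images that are bounded below and Hausdorff continuous in $z\in[-1,1]^k$, and for couplings differentiable at the origin. One multiplier turns out to be rigid: it can suffice at every $z$ only if the front moves by translation. Let $\nu$ be the least $N$ such that the problem is a uniform limit of problems represented by $N$ multipliers at every $z$. For a nonempty set $I$ of objectives, let $s_I$ be the dimension of the family of its fronts modulo translations, and write $s$ when $I$ contains all $m$ objectives. For semialgebraic problems we prove

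$$1+\max_I\Big\lceil \frac{s_I}{|I|}\Big\rceil\le\nu\le 1+s,$$

with equality on the left if the upper images are convex. For scalar couplings we obtain an exact formula for all semialgebraic problems.

Without semialgebraicity, $\nu=k+1$ on an open dense set of problems, and $\nu=1+\lceil k/2\rceil$ on a relatively open dense set of problems with convex upper images. With scalar couplings both numbers are $k+1$. The upper bounds concern the approximating problems, whose penalty parameters depend on the accuracy. The original problem may need uncountably many multipliers (Example 1).

Several tools are classical. The decomposition into Lipschitz pieces comes from the theory of the Denjoy integral [17], and the rigidity theorem is akin to the integration of subdifferentials [15]. The lower bounds use stable values, as in dimension theory [12]. Our two constructions adapt the ideas of sup-convolution [14] and of deformation onto a cubical skeleton [5].

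Section 2 fixes the setting and collects lemmas. Section 3 treats one multiplier and Section 4 several. Section 5 determines the density thresholds.

## 2 Preliminaries

Let $m\ge2$, $k\ge1$, $K=\mathbb R^m_+$, $e=(1,\dots,1)$ and $Z=[-1,1]^k$. We write $e_i$ for the unit vectors, $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. Vectors are ordered componentwise.

**Definition 2.1** ([18]). *A point $\lambda\in\mathbb R^m$ belongs to the weak infimum $\inf M$ of $M\subset\mathbb R^m$ if $\lambda\notin M+\operatorname{int}K$ and $\lambda+\operatorname{int}K\subset M+\operatorname{int}K$.*

For a closed set $A=A+K$ other than $\emptyset$ and $\mathbb R^m$, we use the scalarization of [7],

$$\tau_A(a)=\min\{t\mid a+te\in A\}=\inf_{u\in A}\max_i\,(u_i-a_i).$$

It is nonincreasing and 1-Lipschitz for $\|\cdot\|$, and

$$\tau_A(a+te)=\tau_A(a)-t,\quad A=\{\tau_A\le0\},\quad \operatorname{bd}A=\{\tau_A=0\},\quad \tau_{A\cap B}=\max\{\tau_A,\tau_B\}.$$

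Let $\mathcal U$ consist of those $A$ that are bounded below, with the Hausdorff distance $d(A,B)=\sup|\tau_A-\tau_B|$. The ideal point $\iota(A)=(\inf_{u\in A}u_i)_i$ is 1-Lipschitz on $\mathcal U$ and satisfies $\iota(A+v)=\iota(A)+v$.

For a set-valued map $\phi:X\times Z\rightrightarrows\mathbb R^m$, consider the problems

$$(\mathrm P_z)\qquad H(z)=\inf\bigcup_{x\in X}\phi(x,z),$$

with upper images $U(z)=\operatorname{cl}(\phi(X,z)+K)$. We assume throughout:

(A) $U$ is a continuous map from $Z$ to $\mathcal U$.

The front $H(z)$ is then the boundary of $U(z)$. We abbreviate $\tau(z,a)=\tau_{U(z)}(a)$ and $\iota(z)=\iota(U(z))$.

Everything below depends only on $U$, so we call $U$ a *problem*. It is *semialgebraic* if its graph is. The space of problems, with the uniform distance, is denoted by $\mathcal C$. Its subspace $\mathcal C_{\rm conv}$ consists of the problems for which each $U(z)$ is convex; no convexity in $z$ is required.

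Closeness in $\mathcal C$ corresponds to closeness of data. Indeed, any $\tilde U$ within $\varepsilon$ of $U$ is generated by $\tilde\phi(x,z)=(\phi(x,z)+K-2\varepsilon e)\cap\tilde U(z)$, whose values are within $2\varepsilon$ of $\phi(x,z)+K$.

Let $V=\mathbb R^m$ (vector-valued couplings) or $V=\mathbb Re$ (scalar couplings). A *coupling* is a map $\rho:\mathbb R^k\times\mathcal Y\times\mathbb R_+\to V$, where $\mathcal Y$ is any set of multipliers, such that for all $(y,r)$:

(S$_1$) $\rho(0,y,r)=0$;

(S$_2$) $\rho(\cdot,y,r)$ is differentiable at $0$.

The main example is the *quadratic coupling* $\rho(\zeta,Y,r)=Y\zeta-r|\zeta|^2e$, whose multipliers are the linear maps $Y:\mathbb R^k\to V$.

The dual map of [2], with $z$ as base point, is

$$\psi_z(y,r)=\inf\bigcup_{z'\in Z}\big(\phi(X,z')-\rho(z'-z,y,r)\big).$$

The pair $(y,r)$ is an abstract subgradient at $\lambda\in H(z)$ when $\lambda\in\psi_z(y,r)$. By Definition 2.1, this means

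$$\tau\big(z',\lambda+\rho(z'-z,y,r)\big)\ge0\qquad\forall z'\in Z. \tag{2.1}$$

**Definition 2.2.** *Multipliers $y_1,\dots,y_N$ support an exact penalty representation at $z$ if $H(z)\subset\bigcup_j\psi_z(y_j,r)$ for some $r$. The problem is $N$-exact if, for some coupling with values in $V$, such multipliers exist at every $z\in Z$. We denote by $\nu_V(U)$ the least $N$ for which $U$ is a limit in $\mathcal C$ of $N$-exact problems.*

The multipliers and $r$ may depend on $z$ in any way. For $N=1$ the inclusion is condition (i) of ([2], Definition 3.1) at one value of $r$. For the quadratic coupling it persists for larger $r$, and condition (ii) on minimizers follows as in ([2], Theorem 3.4). By definition, each set $\{\nu_V>N\}$ is open in $\mathcal C$.

Since $a+\tau(z,a)e\in H(z)$, the inclusion in Definition 2.2 is equivalent to

$$\forall a\in\mathbb R^m\ \ \exists j\ \ \forall z'\in Z:\qquad \tau\big(z',a+\rho(z'-z,y_j,r)\big)\ge\tau(z,a). \tag{2.2}$$

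**Definition 2.3.** *Let $P_V$ be the orthogonal projection onto $V$. The $V$-shape of $A\in\mathcal U$ is $A-P_V\iota(A)$. We denote by $\Sigma_V(U)\subset\mathcal U$ the compact set of $V$-shapes of the sets $U(z)$, and by $s_V(U)$ its covering dimension.*

Two sets have the same $V$-shape exactly when they differ by a translation in $V$. We omit the subscript when $V=\mathbb R^m$, and write $\nu_e,s_e$ when $V=\mathbb Re$.

For nonempty $I\subset\{1,\dots,m\}$, let $U^I(z)$ be the closure of the projection of $U(z)$ onto $\mathbb R^I$. This is the problem that retains only the objectives in $I$. Put $s_I=s(U^I)$, so that $s_I=0$ if $|I|=1$.

**Lemma 2.1.** *Let $U$ be $N$-exact.*

*(i) For each $z$ there are linear maps $Y_1,\dots,Y_N:\mathbb R^k\to V$ such that every $a\in\mathbb R^m$ satisfies, for some $j$,*

$$\tau\big(z',a+Y_j(z'-z)\big)\ge\tau(z,a)-o(|z'-z|). \tag{2.3}$$

*(ii) $Z$ is the union of compact sets $Z_1,Z_2,\dots$, on each of which $U$ is Lipschitz.*

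*Proof.* For (i), let $Y_j$ be the derivative of $\rho(\cdot,y_j,r)$ at $0$ and use (2.2). For (ii), put

$$Z_i=\{z\in Z\mid \tau(z',a)\ge\tau(z,a)-i|z'-z|\ \text{ for all }z'\in Z,\ a\in\mathbb R^m\}.$$

This set is closed, and interchanging $z$ and $z'$ shows that $U$ is $i$-Lipschitz on it. Fix $z$ and take $i$ large. The defining inequality holds near $z$ by (2.2), (S$_1$) and (S$_2$). It holds elsewhere because $U(Z)$ is bounded in $\mathcal U$. □

**Lemma 2.2.** *One has $\nu(U^I)\le\nu(U)$.*

*Proof.* The value $\tau_{U^I(z)}(a_I)$ is the decreasing limit of $\tau(z,a)$ as the coordinates of $a$ outside $I$ tend to $+\infty$. Along some such sequence the index $j$ in (2.2) is constant. Passing to the limit shows that $U^I$ is $N$-exact, with the projected coupling, whenever $U$ is. Since $U\mapsto U^I$ is 1-Lipschitz, the claim follows. □

**Lemma 2.3.** *Let $U$ be semialgebraic and $n=s_V(U)$. Then there is a $C^1$ map $\gamma:[-1,1]^n\to Z$ along which the $V$-shapes are pairwise distinct. Moreover, if a semialgebraic map $f$ on $Z$ depends only on the $V$-shape of $U(z)$, then $\dim f(Z)\le n$.*

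*Proof.* Equality of $V$-shapes is a semialgebraic equivalence relation on $Z$. By definable choice ([3], Chapter 6) it has a semialgebraic set $T$ of representatives. By cell decomposition, $T$ is a countable union of compact sets and contains a $C^1$-embedded cube of dimension $\dim T$.

The shape map is a continuous bijection from $T$ to $\Sigma_V(U)$, so it embeds each compact subset of $T$. The countable sum theorem for dimension [12] gives $n=\dim T$. Finally, $f(Z)=f(T)$, and semialgebraic maps do not increase dimension. □

Let $g:S\to\mathbb R^L$ be Lipschitz on a compact set $S\subset\mathbb R^n$. Call $x\in S$ *regular* if it is a Lebesgue density point of $S$ and $g$ has a derivative $Dg(x)$ relative to $S$.

**Lemma 2.4.** *(i) Almost every point of $S$ is regular. If $L=n$ and $Dg$ is singular almost everywhere, then $g(S)$ is a null set.*

*(ii) Let $x$ be regular and let $\beta$ be continuous and positively homogeneous. If*

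$$g_\ell(x')\ge g_\ell(x)+\beta(x'-x)-o(|x'-x|),\qquad x'\in S,$$

*then $Dg_\ell(x)\ge\beta$, with equality if $\beta$ is linear.*

*(iii) If $G:[-1,1]^n\to\mathbb R^n$ is continuous and $\|G(x)-x\|\le1/2$ for all $x$, then its image contains $[-1/2,1/2]^n$.*

*Proof.* Part (i) follows from the density theorem, Rademacher's theorem and the area formula [4], applied to a Lipschitz extension of $g$. At a density point, every vector is a limit of quotients $(x_i-x)/t_i$ with $x_i\in S$ and $t_i\downarrow0$, which gives (ii). For (iii), take $b\in[-1/2,1/2]^n$ and apply Brouwer's theorem to $x\mapsto b+x-G(x)$. □

## 3 Exact Penalty Representation by One Multiplier

This section characterizes the problems for which one multiplier suffices at every parameter.

**Theorem 3.1** (Rigidity). *Let $U\in\mathcal C$, and let $\rho$ be a coupling with values in $V$. The following are equivalent.*

*(i) At every $z\in Z$, some multiplier supports an exact penalty representation.*

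*(ii) $U(z)=A+c(z)$ for a fixed $A\in\mathcal U$ and a continuous $c:Z\to V$, and for every $z$ there is $(y,r)$ with*

$$c(z')\ge c(z)+\rho(z'-z,y,r)\qquad\forall z'\in Z.$$

*Proof.* For $N=1$, condition (2.2) says that

$$U(z')\subset U(z)+\rho(z'-z,y,r)\qquad\forall z'\in Z. \tag{3.1}$$

Thus (ii) implies (i). Assume (i). Taking ideal points in (3.1) gives

$$\iota(z')\ge\iota(z)+\rho(z'-z,y,r). \tag{3.2}$$

Put $c=P_V\iota$. Fix $a\in\mathbb R^m$ and a segment $z_t=z_0+t\zeta$, $0\le t\le1$, in $Z$, and define

$$f(t)=\tau\big(z_t,a+c(z_t)\big).$$

With $Z_i$ as in Lemma 2.1, the map $t\mapsto(\iota(z_t),f(t))$ is Lipschitz on $S_i=\{t\mid z_t\in Z_i\}$. Let $t$ be a regular point, and let $Y$ be the derivative at $0$ of the function $\rho(\cdot,y,r)$ used at $z_t$.

By (3.2) and Lemma 2.4(ii), the derivative of $\iota(z_t)$ relative to $S_i$ is $Y\zeta$. This vector lies in $V$, so it is also the derivative of $c(z_t)$. Applying (2.3) at the point $a+c(z_t)$, we obtain

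$$f(t')\ge f(t)-o(|t'-t|),\qquad t'\in S_i.$$

Hence $Df(t)=0$, and $f(S_i)$ is null by Lemma 2.4(i).

It follows that $f([0,1])$ is null. It is also an interval, so $f$ is constant. As $a$ and the segment were arbitrary, $U(z)-c(z)$ does not depend on $z$. Then $\iota-c$ is constant, and (3.2) is the inequality in (ii). □

**Corollary 3.2.** *(i) For $U\in\mathcal C$, one has $\nu_V(U)=1$ if and only if all the sets $U(z)$ have the same $V$-shape.*

*(ii) Let $U\in\mathcal C$ be semialgebraic and $\rho$ the quadratic coupling. For all $z$ outside a semialgebraic set of dimension less than $k$, one multiplier supports an exact penalty representation at $z$ if and only if the $V$-shape is constant near $z$.*

*Proof.* Constancy of the shape passes to limits, and $A+c(z)$ is 1-exact for the quadratic coupling when $c$ is smooth. This proves (i).

In (ii), the parameters at which one multiplier suffices form a semialgebraic set. Theorem 3.1, applied on small cubes, shows that the shape is locally constant on its interior. Its boundary has dimension less than $k$.

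Conversely, $c=P_V\iota$ is $C^2$ outside a closed semialgebraic set of dimension less than $k$. Suppose that $c$ is $C^2$ and the shape is constant near $z$. With the multiplier $Dc(z)$, Taylor's formula gives (3.1) near $z$. Increasing $r$ gives it on all of $Z$. □

**Example 1.** Let $m=2$ and $k=1$, and minimize $(x_1,x_2)$ subject to $x\ge0$ and $x_1x_2\ge2+z$. Assumption (A) holds because

$$\tau(z,a)=\tfrac12\Big(\sqrt{(a_1-a_2)^2+4(2+z)}-a_1-a_2\Big).$$

Use the quadratic coupling with $V=\mathbb R^2$. At each $\lambda\in H(0)$, the multiplier $(\lambda_1/2,0)^T$ satisfies (2.1) with $r=0$. So $H$ is abstract subdifferentiable at $0$.

On the other hand, suppose that a multiplier $(\eta_1,\eta_2)^T$ satisfies (2.1) at $\lambda$ for some $r$. Then $(\lambda_1+\rho_1)(\lambda_2+\rho_2)\le2+z'$ for small $z'$, with equality at $z'=0$. Differentiation gives $\eta_1\lambda_2+\eta_2\lambda_1=1$. Each multiplier therefore serves at most two points of the hyperbola $H(0)$, and uncountably many are needed.

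In particular, the "if" part of ([2], Corollary 3.7) does not hold as stated. It requires a subgradient common to the whole front, as is assumed in ([2], Theorem 3.4).

**Remark 3.3.** Neither differentiability nor continuity can be dropped from Theorem 3.1. The function $\rho=-r|\zeta|e$ satisfies (3.1) for every Lipschitz $U$ and large $r$. For continuity, take any $A\subset B$ in $\mathcal U$, and let $U(z)=A$ for $z_1<0$ and $U(z)=B$ otherwise. Then the zero multiplier of the quadratic coupling works at every $z$.

## 4 Exact Penalty Representation by Several Multipliers

We now compare $\nu_V$ with the dimension of the family of shapes, beginning with a lower bound.

**Theorem 4.1.** *Let $U\in\mathcal C$ and $q=\dim V$. If the $V$-shapes are pairwise distinct along a $C^1$ map $\gamma:[-1,1]^n\to Z$, then $\nu_V(U)\ge1+\lceil n/q\rceil$.*

*Proof.* Identify $V$ linearly with $\mathbb R^q$. For $a\in\mathbb R^m$ and $x=(t,v)\in Q=[-1,1]^{n+q}$, put

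$$g_a(x)=\tau(\gamma(t),a+v).$$

The sets $U(\gamma(t))-v$ are pairwise distinct: different $t$ give different shapes, and for fixed $t$, different $v$ give different ideal points. Hence the functions $g_a$ separate the points of $Q$. By the Stone–Weierstrass theorem there are $a_1,\dots,a_L$ and a polynomial map $\Pi:\mathbb R^L\to\mathbb R^{n+q}$ such that

$$\|\Pi(g(x))-x\|\le1/4\quad\text{on }Q,\qquad g=(g_{a_1},\dots,g_{a_L}).$$

Let $\tilde U$ be $N$-exact, and form $\tilde g$ from $\tilde U$ with the same $\gamma$ and $a_\ell$. If $\tilde U$ is close enough to $U$, then $\Pi(\tilde g(Q))$ has positive measure by Lemma 2.4(iii).

Apply Lemma 2.1 to $\tilde U$. The map $\tilde g$ is Lipschitz on each set $S_i=\gamma^{-1}(Z_i)\times[-1,1]^q$. Let $x=(t,v)$ be a regular point of $S_i$, and take $Y_1,\dots,Y_N$ at $z=\gamma(t)$. By (2.3), for each $\ell$ there is $j$ with

$$\tilde g_\ell(t',v')\ge\tilde g_\ell(t,v)-\|v'-v-Y_jD\gamma(t)(t'-t)\|-o(|t'-t|).$$

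By Lemma 2.4(ii), $D\tilde g_\ell(x)$ is nonnegative, and therefore zero, on the subspace

$$T_j=\{(\xi,Y_jD\gamma(t)\xi)\mid\xi\in\mathbb R^n\}.$$

Each $T_j$ has codimension $q$. The rows of $D\tilde g(x)$ thus lie in $N$ subspaces of dimension $q$, and its rank is at most $Nq$. If $Nq<n+q$, Lemma 2.4(i) makes every $\Pi(\tilde g(S_i))$ null. This is impossible because the $S_i$ cover $Q$. Hence $N\ge1+n/q$. □

In the next two theorems the approximating problems are exact for the quadratic coupling, with a penalty parameter independent of $z$.

**Theorem 4.2.** *Every $U\in\mathcal C$ satisfies $\nu_V(U)\le1+\min\{k,s_V(U)\}$.*

*Proof.* Let $n=\min\{k,s_V(U)\}$ and $\varepsilon>0$. There is a finite cover of $Z$ by nonempty relatively open sets $O_\alpha$ such that no point lies in more than $n+1$ of them and the $V$-shape varies by less than $\varepsilon$ on each. It comes from a fine cover of $Z$ or of $\Sigma_V(U)$, whichever has dimension $n$.

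Let $A_\alpha$ be one of the shapes occurring on $O_\alpha$. Choose smooth functions $\beta_\alpha:Z\to[0,1]$, vanishing outside $O_\alpha$, such that the sets $\{\beta_\alpha=1\}$ cover $Z$. Choose also a smooth $\tilde c:Z\to V$ within $\varepsilon$ of $P_V\iota$, and a number $M>\operatorname{diam}\Sigma_V(U)$. Define

$$c_\alpha(z)=\tilde c(z)-M(1-\beta_\alpha(z))e,\qquad \tilde U(z)=\bigcap_\alpha\big(A_\alpha+c_\alpha(z)\big).$$

Then $\tilde U\in\mathcal C$ and

$$\tilde\tau(z,a)=\max_\alpha\big\{\tau_{A_\alpha}(a-\tilde c(z))-M(1-\beta_\alpha(z))\big\}. \tag{4.1}$$

A term with $\beta_\alpha(z)=0$ is strictly smaller than any term with $\beta_\alpha(z)=1$. So the maximum is attained only at indices with $z\in O_\alpha$, and $|\tilde\tau-\tau|\le2\varepsilon$.

At $z$ we use the multipliers $Y_\alpha=Dc_\alpha(z)$ with $z\in O_\alpha$, of which there are at most $n+1$. By Taylor's formula there is $r$ such that, for all $\alpha,z,z'$,

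$$c_\alpha(z')\ge c_\alpha(z)+\rho(z'-z,Y_\alpha,r).$$

If $\tilde\tau(z,\lambda)=0$ and $\alpha$ attains the maximum in (4.1) at $a=\lambda$, then

$$\tilde\tau\big(z',\lambda+\rho(z'-z,Y_\alpha,r)\big)\ge\tau_{A_\alpha}\big(\lambda-c_\alpha(z)\big)=0.$$

This is (2.1), so $\tilde U$ is $(n+1)$-exact. □

Convex upper images can be approximated by polyhedra, and one matrix multiplier can follow any facets whose normals are linearly independent. We exploit this by arranging that few facets move at a time.

**Theorem 4.3.** *Let $U\in\mathcal C_{\rm conv}$. Then $U$ is a limit of $(n+1)$-exact problems in $\mathcal C_{\rm conv}$, with $V=\mathbb R^m$, in each of the following cases:*

*(a) $U$ is semialgebraic and $n=\max_I\lceil s_I/|I|\rceil$;*

*(b) $n=\lceil k/2\rceil$.*

*Proof.* Fix $\varepsilon>0$. Let $W=\{w\ge0\mid e\cdot w=1\}$ and $\sigma(w,z)=\inf_{u\in U(z)}w\cdot u$ for $w\in W$. This function is finite, concave in $w$ and continuous in $z$.

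*Step 1: weights in general position.* There is a countable set $W^*\subset W$, dense in every face of $W$, with the following property:

(G) Distinct $w_1,\dots,w_p\in W^*$ are linearly independent whenever there are distinct indices $i_j\in\operatorname{supp}w_j$.

To obtain it, take the vertices and an independent, uniformly distributed sequence in every other face. The minor with rows $i_1,\dots,i_p$ is a polynomial on the relevant product of faces and equals $1$ at $(e_{i_1},\dots,e_{i_p})$. It is therefore nonzero almost surely.

*Step 2: polyhedral approximation.* We claim that some finite $W_0\subset W^*$ containing the vertices satisfies

$$\tau(z,a)-\varepsilon\le\max_{w\in W_0}\{\sigma(w,z)-w\cdot a\}\le\tau(z,a)\qquad\forall z,a. \tag{4.2}$$

The second inequality is clear. By translation along $e$, it suffices to prove the first for $a\in H(z)$.

Choose $C$ with $Ce\in U(z)\subset-Ce+K$ for all $z$. Let $\Gamma$ be the closure of the graph of $H$ in the compact space $Z\times[-C,+\infty]^m$. For $(z,\lambda)\in\Gamma$ we have $\min_i\lambda_i\le C$, so $I=\{i\mid\lambda_i<\infty\}$ is nonempty.

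By monotonicity and continuity, $\tau(z,a)\ge0$ for every $a\in\mathbb R^m$ with $a_I=\lambda_I$. Hence $\lambda_I\notin\operatorname{int}U^I(z)$. Separation gives $w\in W$, supported in $I$, with $w\cdot\lambda\le\sigma(w,z)$, where $0\cdot\infty=0$. The concave function $\sigma(\cdot,z)$ is continuous on the relative interior of each face. So some $w'\in W^*$ with the same support satisfies

$$w'\cdot\lambda<\sigma(w',z)+\varepsilon.$$

For fixed $w'$ this inequality defines an open subset of $\Gamma$. A finite subcover proves the claim.

*Step 3: few moving facets.* For $w\in W_0$ put $f_w(z)=\sigma(w,z)-w\cdot\iota(z)$, so that $f_{e_i}=0$. In case (b), replace every other $f_w$ by a smooth function within $\varepsilon$ of it. For nonempty $J\subset W_0$, write $f_J=(f_w)_{w\in J}$ and $I(J)=\bigcup_{w\in J}\operatorname{supp}w$. Then

$$f_J(Z)\text{ has positive measure in }\mathbb R^J\quad\Longrightarrow\quad|J|\le n|I(J)|. \tag{4.3}$$

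In case (a), $f_J$ is semialgebraic and depends only on the shape of $U^{I(J)}(z)$, so Lemma 2.3 gives $|J|\le s_{I(J)}$. In case (b), positive measure forces $|J|\le k$ and excludes the vertices from $J$, so $|I(J)|\ge2$. This proves (4.3).

For almost every $\theta\in\mathbb R^{W_0}$, each set $f_J(Z)$ that is null misses the lattice $\theta_J+\varepsilon\mathbb Z^J$. Fix such a $\theta$. By compactness, there is $\eta\in(0,\varepsilon/2)$ such that each of these sets is at distance more than $2\eta$ from its lattice in the maximum norm.

Mollifying a step function gives a smooth $\chi_w:\mathbb R\to\mathbb R$ with $|\chi_w(t)-t|\le\varepsilon$ whose derivative vanishes at distance more than $\eta$ from $\theta_w+\varepsilon\mathbb Z$. Take smooth $g_w$ within $\eta$ of $f_w$, and smooth $\tilde\iota$ within $\varepsilon$ of $\iota$. Define

$$b_w=w\cdot\tilde\iota+\chi_w\circ g_w,\qquad \tilde U(z)=\{u\mid w\cdot u\ge b_w(z)\ \text{ for all } w\in W_0\}.$$

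Then $\tilde U\in\mathcal C_{\rm conv}$, and by (4.2) it is within $5\varepsilon$ of $U$.

Fix $z$ and let $J_z=\{w\mid\nabla(\chi_w\circ g_w)(z)\ne0\}$. For nonempty $J\subset J_z$, the point $f_J(z)$ is within $2\eta$ of $\theta_J+\varepsilon\mathbb Z^J$. Hence $f_J(Z)$ is not null, and $|J|\le n|I(J)|$ by (4.3).

*Step 4: the multipliers.* These inequalities are Hall's condition [8] for the sets $\operatorname{supp}w\times\{1,\dots,n\}$, $w\in J_z$. The sets therefore have distinct representatives. Group the weights by the second coordinate of their representatives. This splits $J_z$ into $n$ groups, each linearly independent by (G).

For the $j$th group, choose a matrix $Y_j$ with $Y_j^Tw=\nabla b_w(z)$ for all its members. The matrix $Y_0=D\tilde\iota(z)$ satisfies the same equation for every $w\in W_0\setminus J_z$.

Let $\lambda\in\operatorname{bd}\tilde U(z)$. Choose $w$ with $w\cdot\lambda=b_w(z)$, and then $j$ with $Y_j^Tw=\nabla b_w(z)$. For $\zeta=z'-z$,

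$$\tilde\tau\big(z',\lambda+Y_j\zeta-r|\zeta|^2e\big)\ge b_w(z')-b_w(z)-\nabla b_w(z)\cdot\zeta+r|\zeta|^2\ge0,$$

provided $r$ bounds the norms of the Hessians of all the $b_w$ on $Z$. Thus $Y_0,\dots,Y_n$ support an exact penalty representation at $z$. □

**Theorem 4.4** (Number of multipliers). *Let $U\in\mathcal C$ be semialgebraic. Then*

$$\nu_e(U)=1+s_e(U),\qquad 1+\max_I\Big\lceil\frac{s_I}{|I|}\Big\rceil\le\nu(U)\le1+s(U).$$

*If every $U(z)$ is convex, then $\nu(U)=1+\max_I\lceil s_I/|I|\rceil$.*

*Proof.* Lemma 2.3 and Theorem 4.1 give $\nu_e(U)\ge1+s_e(U)$. Applied to $U^I$ and combined with Lemma 2.2, they give $\nu(U)\ge1+\lceil s_I/|I|\rceil$. The upper bounds are Theorems 4.2 and 4.3(a). □

The problem of Example 1 thus has $\nu=2$. The next example shows that the subsets $I$ are needed.

**Example 2.** Let $U(z)=\{u\ge0\mid w_\ell\cdot u\ge b_\ell+\eta z_\ell,\ 1\le\ell\le k\}$, where the $w_\ell$ are strictly positive, the $k$ inequalities are irredundant at $z=0$, and $\eta>0$ is small. Every proper subset $I$ has $U^I(z)=\mathbb R^I_+$, while $s=k$. Hence $\nu(U)=1+\lceil k/m\rceil$.

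Now consider the sum of segments

$$D(z)=K+\sum_{\ell=1}^k(2+z_\ell)\,[0,e_1-\ell e_2].$$

For $w\in W$ supported in $\{1,2\}$,

$$\inf_{u\in D(z)}w\cdot u=\sum_{\ell=1}^k(2+z_\ell)\min\{0,w_1-\ell w_2\}. \tag{4.4}$$

A translation adds a linear function of $w$ to (4.4), so it does not change the $k$ jumps of slope, and these jumps determine $z$. Hence $s=s_{\{1,2\}}=k$ and $\nu(D)=1+\lceil k/2\rceil$.

## 5 Density of Exact Problems

A nonconvex front can have many separate parts with the same normal, and a multiplier then predicts the same normal velocity for all of them. We turn this into an obstruction that survives perturbation.

Let $E=\{a\mid e\cdot a=0\}$, with orthogonal projection $P_E$.

**Definition 5.1.** *A closed ball $B\subset E$ is a peak of $U$ if, for every $z$, the maximum of $\tau(z,\cdot)$ on $B$ exceeds its maximum on the relative boundary of $B$. The former maximum is the height of the peak.*

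**Proposition 5.1.** *Let $1\le n\le k$ and $\eta>0$. Suppose that $U\in\mathcal C$ has peaks $B_0,\dots,B_n$ whose heights satisfy $p_\ell(z)-p_0(z)=\eta z_\ell$ for $1\le\ell\le n$. Then $\nu(U)\ge n+1$.*

*Proof.* Let $\tilde U$ be $N$-exact and sufficiently close to $U$. By compactness, the $B_\ell$ are peaks of $\tilde U$, with heights $\tilde p_\ell$ close to $p_\ell$. Restrict $z$ to $Q=[-1,1]^n\times\{0\}$. By Lemma 2.4(iii), the image of $Q$ under

$$G=\eta^{-1}(\tilde p_1-\tilde p_0,\dots,\tilde p_n-\tilde p_0)$$

has positive measure.

Fix $z$ and $\ell$. Let $a$ maximize $\tilde\tau(z,\cdot)$ on $B_\ell$, and take $j$ from (2.3). For small $\zeta=z'-z$, the point $a+P_EY_j\zeta$ lies in $B_\ell$. Therefore

$$\tilde p_\ell(z')\ge\tilde\tau(z',a+Y_j\zeta)+\frac{e\cdot Y_j\zeta}{m}\ge\tilde p_\ell(z)+\frac{e\cdot Y_j\zeta}{m}-o(|\zeta|).$$

The heights are Lipschitz on each set $Q\cap Z_i$ from Lemma 2.1. At a regular point, Lemma 2.4(ii) shows that each of their $n+1$ derivatives is one of $N$ linear forms. If $N\le n$, two of them coincide and $DG$ is singular. Then $G(Q)$ is null by Lemma 2.4(i), a contradiction. □

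**Theorem 5.2** (Density thresholds). *Let $m\ge2$ and $k\ge1$.*

*(i) For either kind of coupling, the $N$-exact problems are dense in $\mathcal C$ if $N\ge k+1$, and nowhere dense otherwise.*

*(ii) For vector-valued couplings, the $N$-exact problems in $\mathcal C_{\rm conv}$ are dense in $\mathcal C_{\rm conv}$ if $N\ge1+\lceil k/2\rceil$, and nowhere dense in it otherwise. For scalar couplings the threshold in $\mathcal C_{\rm conv}$ is $k+1$.*

*Proof.* Density follows from Theorems 4.2 and 4.3(b); note that the construction in Theorem 4.2 preserves convexity of the upper images. Since the sets $\{\nu_V>N\}$ are open, it remains to show that $\nu_V$ reaches the stated threshold on a dense set.

(i) Let $U\in\mathcal C$ and $\varepsilon>0$. Choose distinct $a_0,\dots,a_k\in E$ with $\|a_\ell\|\le\varepsilon/8$. Every nonzero vector of $E$ has a positive coordinate, so we may choose $\eta\in(0,\varepsilon/8]$ with $2\eta<\max_i(a_\ell-a_{\ell'})_i$ for all $\ell\ne\ell'$. With the convention $z_0=0$, put

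$$p_\ell(z)=\tau(z,0)+\frac\varepsilon2+\eta z_\ell,\qquad U'(z)=U(z)\setminus\bigcup_{\ell=0}^k\big(a_\ell+p_\ell(z)e-\operatorname{int}K\big).$$

The scalarization of $U'$ is

$$\tau'=\max\{\tau,\kappa_0,\dots,\kappa_k\},\qquad\kappa_\ell(z,a)=p_\ell(z)+\min_i(a_\ell-a)_i.$$

We have $\varepsilon/4\le p_\ell(z)-\tau(z,a_\ell)\le3\varepsilon/4$ and $\tau(z,a)\ge\tau(z,a_\ell)+\min_i(a_\ell-a)_i$. Hence $\tau\le\tau'\le\tau+\varepsilon$.

At $a=a_\ell$, the function $\kappa_\ell$ strictly exceeds $\tau$ and all the other $\kappa_{\ell'}$, uniformly in $z$. Moreover, $a_\ell$ is its unique maximizer on $E$. So a small ball around $a_\ell$ is a peak of $U'$ with height $p_\ell$. Proposition 5.1 gives $\nu_e(U')\ge\nu(U')\ge k+1$.

(ii) Let $U\in\mathcal C_{\rm conv}$ and $0<\eta<1$. Define $\pi:Z\to Z$ by $\pi(z)_\ell=\operatorname{sgn}(z_\ell)\max\{|z_\ell|-\eta,0\}$. With $D$ from Example 2, put

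$$U'(z)=U(\pi(z))+\eta D(z).$$

Then $U'\in\mathcal C_{\rm conv}$, and $U'\to U$ as $\eta\to0$. On $[-\eta,\eta]^k$ the first summand is constant. Support functions add, so (4.4) shows that the shapes of $(U')^{\{1,2\}}$, and hence those of $U'$, are pairwise distinct on this cube. Theorem 4.1 and Lemma 2.2 give $\nu(U')\ge1+\lceil k/2\rceil$ and $\nu_e(U')\ge k+1$. □

Our last example shows that the bounds $1+\lceil s/m\rceil\le\nu\le1+s$ from Theorem 4.4 leave no further restriction on $\nu$ in terms of $s$.

**Example 3.** Let $1\le s\le k$ and $\lceil s/m\rceil\le n\le s$. Choose linear maps $A_1,\dots,A_n:\mathbb R^k\to\mathbb R^m$ with $e\cdot A_\ell z/m=z_\ell$ such that $z\mapsto(A_1z,\dots,A_nz)$ has rank $s$. This is possible because the components in $E$ can supply any additional rank up to $(m-1)n$. Put $A_0=0$, take distinct $a_0,\dots,a_n\in E$ with $\|a_\ell\|\le1/4$, and define

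$$U(z)=K\setminus\bigcup_{\ell=0}^n\big(e+a_\ell+\eta A_\ell z-\operatorname{int}K\big).$$

For small $\eta>0$, this semialgebraic problem has peaks of heights $1,1+\eta z_1,\dots,1+\eta z_n$, and $U(z)$ determines the vertices $e+a_\ell+\eta A_\ell z$. Its ideal point is always $0$. Hence $s(U)=s$, and $\nu(U)\ge n+1$ by Proposition 5.1.

On the other hand, $U(z)$ is the intersection of $n+1$ fixed sets translated by the vectors $\eta A_\ell z$, where $K$ is included in the set with $\ell=0$. As in the proof of Theorem 4.2, the multipliers $\eta A_0,\dots,\eta A_n$ support an exact penalty representation at every $z$. Therefore $\nu(U)=n+1$.

**Remark 5.3.** All lower bounds above hold for every coupling satisfying (S$_1$) and (S$_2$), while all constructions use the quadratic coupling. Theorems 4.4 and 5.2 thus remain true if only that coupling is admitted. For vector-valued couplings, we have not found an exact formula for $\nu(U)$ that covers every nonconvex semialgebraic problem.
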